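# Resource Allocation with Alternative Intervals Is NP-Hard to Approximate Within 2 − ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the unweighted resource allocation problem, every job has a height and an explicit list of alternative time intervals. The goal is to run as many jobs as possible while keeping the total height at most 1 at all times. Chuzhoy, Ostrovsky, and Rabani obtained an approximation ratio below 2.582 by treating large and small jobs separately. To our knowledge, the only previous lower bound was APX-hardness with a constant close to 1. We prove that the problem is NP-hard to approximate within $2-\epsilon$, for every fixed $\epsilon>0$. This holds even if all the large jobs fit together and all the small jobs fit together. The bound is tight for instances in which each job either has a single interval, or has height above $1/2$ and intervals of unit length. When the capacity varies over time, we prove the same lower bound for jobs that may be placed anywhere on the time line.

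*Key words:* scheduling; resource allocation; unsplittable flow; hardness of approximation

## 1. Introduction

**Problem statement and motivation.** An instance of the *resource allocation problem* consists of $n$ jobs. Job $j$ has a height $h_j\in(0,1]$ and an explicit list $\mathcal I(j)$ of intervals. A schedule picks some of the jobs and one interval for each of them. It is feasible if the heights of the jobs running at any one time sum to at most 1. We seek a feasible schedule with the largest number of jobs. The problem models, for instance, bandwidth requests on a link, where each request can be served at several times. If all heights equal 1, it is the job interval selection problem (JISP).

Chuzhoy, Ostrovsky, and Rabani [9] approximate JISP within $e/(e-1)+\epsilon$. They extend this ratio to *large* jobs, whose heights are at least a constant $\delta$. The remaining *small* jobs can be scheduled almost optimally when $\delta$ is small. The better of the two schedules has ratio
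$$1+\frac{e}{e-1}+\epsilon\approx 2.582 .$$
Discarding one of the two classes looks wasteful. One might expect an algorithm that handles both together to recover the ratio $e/(e-1)$. Indeed, when every job has a single interval, the same split gives ratio $2+\epsilon$ [6], and that loss was eventually removed altogether [12]. We show that once jobs have alternatives, a factor of 2 cannot be avoided.

**Our results.** For every fixed $\epsilon>0$, it is NP-hard to distinguish instances in which $(1-\epsilon)n$ jobs can be scheduled from instances in which at most $(\frac12+\epsilon)n$ can (Theorem 2.1). This remains true if the algorithm may exceed the capacity by a sufficiently small constant, depending on $\epsilon$. Unless P = NP, resource allocation is therefore strictly harder to approximate than JISP.

In the hard instances, all the small jobs can be scheduled together, and so can all the large jobs. The entire difficulty lies in combining the two classes. The theorem has two further consequences.

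- Suppose that every job either has one interval, or has height above $1/2$ and intervals of unit length. Unless P = NP, the approximation threshold of this class is exactly 2 (Corollary 2.1).
- The algorithm of [9] for heights at least $\delta$ has a running time whose exponent is polynomial in $1/\delta$. Under the Exponential Time Hypothesis, an exponent that grows as a power of $1/\delta$ is necessary for any fixed ratio below 2 (Corollary 2.2).

We also consider a capacity that varies over time. There the lower bound $2-\epsilon$ holds without lists: every job has only a length and a height, and may run anywhere (Theorem 3.1).

Each of the two theorems needs its source of structure, either explicit lists or a varying capacity. Neither applies to JISP itself, or to a uniform capacity with jobs given by release dates and deadlines. The latter is the form in which Section 2 of [9] presents the resource allocation algorithm. The introduction of [9] describes the problem as a generalization of JISP, as we do, and the algorithm applies equally to explicit lists. We do not close the gap between 2 and 2.582 for general instances.

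**Previous work.** Bar-Noy, Bar-Yehuda, Freund, Naor, and Schieber [5] gave a 5-approximation for resource allocation, which also allows weights. We know of no published improvement on the ratio of [9] in the unweighted case. With one interval per job, the problem is a special case of unsplittable flow on a path, for which Grandoni, Mömke, and Wiese [12] gave a PTAS. For unit heights with release dates and deadlines, the ratio $e/(e-1)$ was improved in [14, 2], and recently reached $12/11+\epsilon$ [7].

On the negative side, Spieksma [17] proved that JISP is MAX SNP-hard, and resource allocation inherits this. For varying capacities and unit profits, Grandoni, Ingala, and Uniyal [11] gave a constant-factor approximation. Armbruster, Grandoni, Husić, Tinguely, and Wiese [1] ruled out the ratio $2755/2754$ in that setting, even when every window is the whole time line and the data are polynomially bounded. Theorem 3.1 raises their bound to $2-\epsilon$ under the same restrictions.

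**Our methods.** The small jobs occupy nested intervals, which form a tree. A large job chooses among several nodes, and its choice excludes the small jobs on a path leading to that node. Scheduling many large jobs at little cost is then a group Steiner tree problem. We use a version of that problem with an arbitrarily large constant gap. It comes from Feige's hardness of maximum coverage [10] and the recursive composition of Halperin and Krauthgamer [13]. Lemmas 2.1 and 2.2 adapt their ideas, and we prove both because we need a particular linear form of soundness.

One such gadget gives almost no gap for scheduling, since its small jobs vastly outnumber its large jobs. The new step is to root a copy of the gadget at *every* node of a deep tree, apart from the last few levels, and to let the copies share their small jobs. Every such node then owns equally many large and small jobs. Heights grow geometrically with depth, so a large job conflicts only with small jobs below its owner.

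In a no-instance, a node that schedules a noticeable fraction of its large jobs excludes, in expectation, a long stretch of a random downward path. The stretches that follow nodes which keep their small jobs are disjoint. Hence few nodes can profit from both kinds of jobs.

All intervals in this paper are half-open and have integer endpoints.

## 2. A 2 − ε Lower Bound for Resource Allocation

We reduce from 3SAT. A formula $\varphi$ is transformed into a hitting set instance, then into a tree gadget, and finally into a set of jobs. Constants never depend on $\varphi$. Families of sets may have repeated members, and random choices are uniform.

The starting point is the following standard consequence of the PCP theorem [3, 4] and the parallel repetition theorem [16], in the regular form used in [10].

**Label cover.** *For every $\sigma>0$ there are finite alphabets $\Sigma,\Gamma$ and a polynomial time algorithm with the following property. Given $\varphi$, it constructs a bipartite graph $(V,W,E)$, regular on each side, and a surjection $\pi_{vw}:\Sigma\to\Gamma$ for every edge $(v,w)$. A labeling $\psi$ of $V$ by $\Sigma$ and of $W$ by $\Gamma$ satisfies this edge if $\pi_{vw}(\psi(v))=\psi(w)$. If $\varphi$ is satisfiable, some labeling satisfies all the edges. Otherwise, no labeling satisfies more than a $\sigma$ fraction of them.*

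Duplicating a letter of $\Sigma$ affects neither case, so we may take $|\Sigma|$ to exceed any given constant.

**The hitting set instance.** The first lemma restates the hardness of maximum coverage as a linear inequality, valid for sets of every size.

**Lemma 2.1.** *For every $0<\theta\le 1/2$ there are integer constants $q\ge 1+1/\theta$ and $c$ such that the following can be computed from $\varphi$ in polynomial time: a set $X$, and a family $\mathcal U$ of nonempty subsets of $X$, each of size at most $c$, with these properties.*

*(i) If $\varphi$ is satisfiable, some $T\subseteq X$ with $|T|=|X|/q$ meets every member of $\mathcal U$.*

*(ii) If $\varphi$ is unsatisfiable, then for every $A\subseteq X$,*
$$\Pr_{U\in\mathcal U}[U\cap A\ne\emptyset]\le(1-\theta)\,\frac{q|A|}{|X|}+2\theta^2 .$$

*Proof.* Put $r=\lceil 3/\theta^2\rceil$, $K=2r^2$, and $\sigma=1/(r^3K^2)$. Take the label cover instance for $\sigma$, with $q=|\Sigma|\ge1+1/\theta$, and let $X=V\times\Sigma$. For every $w\in W$, every sequence $v_1,\dots,v_r$ of neighbors of $w$ (repetitions allowed), and every function $f:\Gamma\to\{1,\dots,r\}$, the family $\mathcal U$ contains the set
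$$U=\{(v_i,a)\;:\;1\le i\le r,\ f(\pi_{v_iw}(a))=i\}.$$
This set has at most $c=rq$ elements, and it is nonempty because the maps are onto. The family has polynomial size. By regularity, in a random member each $v_i$ is uniform in $V$.

If $\psi$ satisfies all the edges, let $T=\{(v,\psi(v)):v\in V\}$. The set $U$ contains $(v_i,\psi(v_i))$ for $i=f(\psi(w))$. This proves (i).

For (ii), let $A_v=\{a:(v,a)\in A\}$ and $t=q|A|/|X|$. Then $t$ is the average of $|A_v|$ over $V$. If $t\ge2$, the claimed bound exceeds 1, so assume $t<2$. For a random member of $\mathcal U$, put $B_i=\pi_{v_iw}(A_{v_i})$. The member meets $A$ exactly when $f(b)=i$ for some $i$ and some $b\in B_i$.

We first show that the sets $B_i$ are usually disjoint. By Markov's inequality, the probability that some $|A_{v_i}|$ exceeds $K$ is at most $2r/K=1/r$. Let $p$ be the probability of the event
$$|A_{v_1}|\le K,\qquad |A_{v_2}|\le K,\qquad B_1\cap B_2\neq\emptyset .$$
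Label each $v$ by a random letter of $A_v$. Independently, for each $w$, choose a random neighbor $v'$ and label $w$ by a random letter of $\pi_{v'w}(A_{v'})$. Use arbitrary letters when these sets are empty. For a random edge $(v,w)$, the triple $(w,v,v')$ is distributed as $(w,v_1,v_2)$. The expected fraction of satisfied edges is thus at least $p/K^2$, so $p\le\sigma K^2=1/r^3$. A union bound over pairs shows that $B_1,\dots,B_r$ are pairwise disjoint, except with probability at most $2/r$.

Fix $w,v_1,\dots,v_r$ for which they are disjoint, and put $\tau=\frac1r\sum_i|A_{v_i}|$. The probability over $f$ of missing $A$ is at least
$$\left(1-\frac1r\right)^{r\tau}\ge e^{-\tau-\tau/(r-1)}\ge e^{-\tau}-\frac{\tau e^{-\tau}}{r-1}\ge e^{-\tau}-\frac1r .$$
Moreover, $1-e^{-\tau}\le(1-\theta)\tau+\theta^2$, since the maximum over $\tau$ of $1-e^{-\tau}-(1-\theta)\tau$ is $\theta+(1-\theta)\ln(1-\theta)\le\theta^2$. So the conditional probability of meeting $A$ is at most $(1-\theta)\tau+\theta^2+1/r$. As $E[\tau]=t$, the overall probability is at most $(1-\theta)t+\theta^2+3/r\le(1-\theta)t+2\theta^2$. □

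**The tree gadget.** Write $m=|X|$. For a set of strings $S\subseteq X^R$, let $S[\ell]$ be the set of their prefixes of length $\ell$. Given a family $\mathcal G$ of subsets of $X^R$, called *groups*, define
$$\operatorname{cost}(S)=\sum_{\ell=1}^{R}\frac{|S[\ell]|}{m^\ell},\qquad \operatorname{cov}(S)=\Pr_{G\in\mathcal G}[G\cap S\ne\emptyset].$$
Thus $\operatorname{cost}(S)$ is the expected length of the longest prefix that a random string shares with a string of $S$.

**Lemma 2.2.** *For every $0<\gamma<1$ there are constants $R$ and $k$ such that the following can be computed from $\varphi$ in polynomial time: a set $X$, and a family $\mathcal G$ of nonempty subsets of $X^R$, each of size at most $k$, with these properties.*

*(i) If $\varphi$ is satisfiable, some $S^*\subseteq X^R$ has $\operatorname{cov}(S^*)=1$ and $\operatorname{cost}(S^*)\le\gamma$.*

*(ii) If $\varphi$ is unsatisfiable, every $S\subseteq X^R$ has $\operatorname{cov}(S)\le\gamma+\gamma\operatorname{cost}(S)$.*

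*Proof.* For $0<\theta\le1/2$, put
$$H=\left\lceil\frac2\theta\ln\frac1\theta\right\rceil,\qquad \lambda=\frac{2\theta^2}{\gamma}.$$
Since $\lambda H\to0$ as $\theta\to0$, we can fix $\theta$ so that $\lambda H+\theta\le\gamma$. Then $2\theta^2\le\gamma$ and $(1-\theta)^H\le\theta^2$. Take $X,\mathcal U,q,c$ from Lemma 2.1.

Let $s_i=\lceil\lambda q^i\rceil$ for $1\le i\le H$. Put $R_0=0$, $R_i=s_1+\dots+s_i$, and $R=R_H$. We view a string in $X^R$ as $H$ consecutive segments of lengths $s_1,\dots,s_H$. For every choice of sets $U_i\in\mathcal U$ and strings $w_i\in X^{s_i-1}$, $1\le i\le H$, there is a group
$$U_1\times\{w_1\}\times U_2\times\{w_2\}\times\dots\times U_H\times\{w_H\}.$$
Each group is nonempty and has size at most $k=c^H$. There are $|\mathcal U|^Hm^{R-H}$ groups, a polynomial number.

For (i), let $S^*$ consist of the strings in which every segment begins with a letter of $T$. It meets every group. If position $\ell$ lies in segment $i$, then $|S^*[\ell]|/m^\ell=q^{-i}$. Hence
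$$\operatorname{cost}(S^*)=\sum_{i=1}^Hs_iq^{-i}\le\lambda H+\frac1{q-1}\le\gamma .$$

For (ii), fix $S$. For $0\le i\le H$ and $p\in X^{R_i}$, let $F_i(p)$ be the probability that
$$\{p\}\times U_{i+1}\times\{w_{i+1}\}\times\dots\times U_H\times\{w_H\}$$
meets $S$, when all the components after $p$ are chosen independently at random. Define
$$a_i=q^i\,E_p[F_i(p)],\qquad z_i=q^i\,\frac{|S[R_i]|}{m^{R_i}} .$$
Then $a_0=\operatorname{cov}(S)$, $a_H=z_H$, and $z_0\le1$.

Let $i<H$ and $p\in S[R_i]$. Fix $w=w_{i+1}$ and the product $G'$ of all later components. Apply Lemma 2.1(ii) to the set
$$A=\{x\in X:\ \{pxw\}\times G'\text{ meets }S\},$$
which does not depend on $U_{i+1}$. Averaging over $w$ and $G'$ gives
$$F_i(p)\le(1-\theta)\,q\,E_{x,w}[F_{i+1}(pxw)]+2\theta^2 .$$
For $p\notin S[R_i]$ we have $F_i(p)=0$, so the term $2\theta^2$ is not needed. Averaging over $p$ and multiplying by $q^i$, we obtain $a_i\le(1-\theta)a_{i+1}+2\theta^2z_i$. Therefore
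$$\operatorname{cov}(S)\le(1-\theta)^Hz_H+2\theta^2\sum_{i=0}^{H-1}z_i\le 2\theta^2+2\theta^2\sum_{i=1}^Hz_i .$$
The density $|S[\ell]|/m^\ell$ does not increase with $\ell$. Segment $i$ thus contributes at least $s_iq^{-i}z_i\ge\lambda z_i$ to $\operatorname{cost}(S)$. It follows that
$$\operatorname{cov}(S)\le2\theta^2+\frac{2\theta^2}{\lambda}\operatorname{cost}(S)\le\gamma+\gamma\operatorname{cost}(S).\qquad\square$$

**The jobs.** Fix $\gamma\le1/4$ with $1/\gamma$ a positive integer, and take $X,\mathcal G,R,k$ from Lemma 2.2. Let $D=R/\gamma$. The *nodes* are the strings over $X$ of length at most $D-1$, and the *depth* of a node is its length. They form a complete $m$-ary tree with $D$ levels. Put
$$N_d=|\mathcal G|\,m^{D-1-d},\qquad N=N_0 .$$

Every node $v$ of depth $d$ owns $N_d$ *small* jobs. If $d<D-R$, it also owns $N_d$ *large* jobs, namely $m^{D-1-d}$ jobs for each group. The *sites* of a large job with owner $v$ and group $G$ are the nodes $vy$ with $y\in G$.

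Each level owns $N$ small jobs, and each of the first $D-R$ levels owns $N$ large jobs. The number of jobs is
$$n=(2D-R)N=(2-\gamma)DN .$$
This is polynomial in the size of $\varphi$, because $D$ is a constant.

We describe the conflicts between jobs before giving their intervals and heights, since Section 3 uses the same conflicts.

**Definition 2.1.** A *selection* is a set of jobs, together with an assignment of each selected large job to one of its sites. For a node $u$, let $\alpha(u)$ be the fraction of its small jobs that are selected. A large job with owner $v$ that is assigned to $vy_1\cdots y_R$ *blocks* the nodes $vy_1\cdots y_\ell$ for $1\le\ell\le R$. The selection is *clean* if $\alpha(u)=0$ for every blocked node $u$. It is *admissible* if $\alpha(u)\le\gamma$ for every blocked node $u$.

**Lemma 2.3.** *If $\varphi$ is satisfiable, there is a clean selection of at least $(1-\gamma)n$ jobs.*

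*Proof.* Select all the large jobs. Assign a job with owner $v$ and group $G$ to a site $vy$ with $y\in G\cap S^*$. Then select the small jobs of all unblocked nodes.

The large jobs of a node of depth $d$ block at most $|S^*[\ell]|$ nodes of depth $d+\ell$. The number of small jobs that they exclude is therefore at most
$$\sum_{\ell=1}^R|S^*[\ell]|\,N_{d+\ell}=N_d\operatorname{cost}(S^*)\le\gamma N_d .$$
Summing over owners, the number of excluded jobs is at most $\gamma$ times the number of large jobs. □

Now fix any admissible selection. For a node $v$ of depth $d$, let $\beta(v)N_d$ be the number of its selected large jobs. Let $S_v\subseteq X^R$ consist of the strings $y$ such that one of these jobs is assigned to $vy$. If $v$ owns no large jobs, then $\beta(v)=0$ and $S_v=\emptyset$. The group of every selected large job of $v$ meets $S_v$, and all groups have equally many jobs. Hence
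$$\beta(v)\le\operatorname{cov}(S_v).\tag{1}$$

Call $v$ *open* if $\alpha(v)>\gamma$. An open node is never blocked. Choose a random leaf $x_1\cdots x_{D-1}$, and let $v_d=x_1\cdots x_d$. The next lemma shows that open nodes cannot share the cost of their large jobs, although their gadgets overlap.

**Lemma 2.4.** *For every admissible selection,*
$$\sum_{d=0}^{D-1}E\big[\mathbf 1[v_d\text{ is open}]\cdot\operatorname{cost}(S_{v_d})\big]\le D .$$

*Proof.* Let $\ell_d$ be the largest $\ell\ge1$ such that $x_{d+1}\cdots x_{d+\ell}$ is a prefix of a string in $S_{v_d}$. If there is no such $\ell$, let $\ell_d=0$. The letters after position $d$ are independent of $v_d$, so
$$E[\ell_d\mid v_d]=\operatorname{cost}(S_{v_d}).$$

The nodes $v_{d+1},\dots,v_{d+\ell_d}$ are blocked. Thus, if $d'>d$ and $v_{d'}$ is open, then $d'>d+\ell_d$. Consequently the sets $\{d+1,\dots,d+\ell_d\}$, taken over those $d$ for which $v_d$ is open, are pairwise disjoint subsets of $\{1,\dots,D-1\}$. For every leaf, then,
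$$\sum_{d=0}^{D-1}\mathbf 1[v_d\text{ is open}]\cdot\ell_d\le D .$$
Whether $v_d$ is open depends only on $v_d$, so taking expectations proves the lemma. □

**Lemma 2.5.** *If $\varphi$ is unsatisfiable, every admissible selection has at most $(\frac12+2\gamma)n$ jobs.*

*Proof.* If $v$ is not open, then $\alpha(v)+\beta(v)\le\gamma+1$. If $v$ is open, then (1) and Lemma 2.2(ii) give
$$\alpha(v)+\beta(v)\le1+\gamma+\gamma\operatorname{cost}(S_v).$$
The node $v_d$ is uniform in its level, and $m^dN_d=N$. By Lemma 2.4, the number of selected jobs is
$$N\sum_{d=0}^{D-1}E[\alpha(v_d)+\beta(v_d)]\le N\big((1+\gamma)D+\gamma D\big)=\frac{1+2\gamma}{2-\gamma}\,n\le\left(\frac12+2\gamma\right)n .\qquad\square$$

**Intervals and heights.** We lay out an interval $I(u)$ for every node $u$ recursively. It begins with one spare unit of time. Next comes a separate unit *slot* for each large job that has $u$ as a site. The intervals of the children of $u$, if any, follow one after another. A slot at $u$ lies in $I(u')$ exactly when $u'$ is a prefix of $u$, including $u'=u$.

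Put
$$b_d=(\gamma/3)^{D-d},\qquad L_d=b_0+\dots+b_d,\qquad \eta=b_0 .$$
For $d\le D-1$ we have $L_d\le2b_d\le\gamma$. The jobs owned by a node $v$ of depth $d$ are specified as follows.

- A small job has height $b_d/N_d$ and the single interval $I(v)$.
- A large job has height $1-L_d$. Its intervals are its own slots, one at each of its sites.

Choosing jobs and intervals for them is now the same as choosing a selection. We call the total height running at a given time the *load*.

**Lemma 2.6.** *Every clean selection is a feasible schedule. Every schedule whose load never exceeds $1+\eta$ is an admissible selection.*

*Proof.* Consider a clean selection. The small jobs running at any time belong to nodes on one path from the root, so their total height is at most $L_{D-1}<1$. Large jobs never overlap one another. Suppose a large job whose owner has depth $d$ is running. Every node of depth greater than $d$ whose interval contains this slot is blocked. The load is therefore at most $(1-L_d)+L_d=1$.

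For the second claim, let a node $u$ of depth $d'$ be blocked by a large job whose owner has depth $d<d'$. That job runs inside $I(u)$, so
$$\alpha(u)\,b_{d'}\le L_d+\eta\le3b_d=\gamma\,b_{d+1}\le\gamma\,b_{d'} .\qquad\square$$

The main result follows by combining these lemmas.

**Theorem 2.1.** *For every $0<\epsilon<1/4$ there are constants $k$ and $\eta>0$ such that it is NP-hard to distinguish between the following two cases, for a resource allocation instance with $n$ jobs and explicit interval lists.*

*(i) Some feasible schedule contains at least $(1-\epsilon)n$ jobs.*

*(ii) Every schedule of load at most $1+\eta$ contains at most $(\frac12+\epsilon)n$ jobs.*

*This holds even if all heights are at least $\eta/n$ and the jobs are of two kinds: jobs of height at most $\epsilon$ with one interval, and jobs of height at least $1-\epsilon$ with at most $k$ intervals of unit length. Moreover, all the jobs of either kind can be scheduled together. In particular, approximation within any constant below 2 is NP-hard.*

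*Proof.* Use the construction above with $\gamma\le\epsilon/2$. It takes polynomial time. Lemmas 2.3 and 2.6 give (i) when $\varphi$ is satisfiable. Lemmas 2.5 and 2.6 give (ii) when it is not.

Small jobs have heights between $b_0/N\ge\eta/n$ and $\gamma$. Large jobs have heights at least $1-\gamma$, and each has between 1 and $k$ sites. A selection consisting of only small jobs, or only large jobs, is clean and hence feasible. Finally, the ratio between the two cases is at least $(1-\epsilon)/(\frac12+\epsilon)\ge2-6\epsilon$. □

**Corollary 2.1.** *Consider instances in which every job either has a single interval, or has height greater than $1/2$ and only intervals of unit length. For every fixed $0<\epsilon<1$, these instances can be approximated within $2+\epsilon$ in polynomial time, and are NP-hard to approximate within $2-\epsilon$.*

*Proof.* The lower bound is Theorem 2.1. The jobs with a single interval form an instance of unsplittable flow on a path, which can be approximated within $1+\epsilon$ in polynomial time [12]. No two of the other jobs can overlap, so their optimum is a maximum matching between jobs and unit intervals. The overall optimum is at most the sum of the two separate optima. Hence the better of the two computed schedules is a $(2+\epsilon)$-approximation. □

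The Exponential Time Hypothesis [15] implies that 3SAT on $\nu$ variables cannot be decided in time $2^{o(\nu)}$.

**Corollary 2.2.** *Assume the Exponential Time Hypothesis. For every $0<\epsilon<1$ there is $a>0$ such that no deterministic $(2-\epsilon)$-approximation algorithm for resource allocation with explicit interval lists runs in time $s^{O((1/\delta)^a)}$. Here $s$ is the input size and $\delta$ is the smallest height.*

*Proof.* A formula on $\nu$ variables has $O(\nu^3)$ distinct clauses. The reduction of Theorem 2.1, with a gap exceeding $2-\epsilon$, therefore gives $s,1/\delta\le\nu^{C}$ for a constant $C$ and all large $\nu$. For $a=1/(2C)$, such an algorithm would decide satisfiability in time $2^{O(\sqrt\nu\log\nu)}$. □

## 3. Jobs with a Common Window

In this section the time line consists of unit steps, each with its own integer capacity. A job has an integer length and an integer height, and may run on any interval of that length. The load on a step must not exceed its capacity. We again maximize the number of scheduled jobs. This is the unit-profit case of the problem called *spanning UFP* in [1].

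We keep the nodes, jobs, and sites of Section 2, and use the capacities to force each job into its intended positions. As in [1], the capacity profile contains bins that restrict both the length and the height of a job.

Put
$$g_d=(N+1)^d,\qquad C_d=\sum_{i=0}^dN_ig_i,\qquad B=g_D,$$
and $C_{-1}=0$. Since $N_i\le N$,
$$C_d\le(N+1)^{d+1}-1<g_{d+1}\le B\qquad(0\le d\le D-1).\tag{2}$$
Number the large jobs $1,\dots,n'$, and let $d(j)$ be the depth of the owner of job $j$. Define lengths by $P_D=0$ and
$$P_d=(n'+1)^2+m(P_{d+1}+1).$$
The jobs and slots are as follows.

- A small job whose owner has depth $d$ has height $g_d$ and length $P_d$.
- Large job $j$ has height $jB$ and length $n'+1-j$.
- Each slot of job $j$ consists of $n'+1-j$ consecutive steps of capacity $jB+C_{d(j)}$.

For a node $u$ of depth $d$, a *separator of $u$* is a step of capacity $C_d$. The interval $I(u)$ begins with a separator. It continues with one slot for each large job that has $u$ as a site, and then with the intervals of the children of $u$. Each of these pieces is followed by a separator of $u$. There are at most $n'$ slots, each of length at most $n'$, so the length so far is at most $P_d$. We append further separators of $u$ to make it exactly $P_d$.

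The time line is the interval of the root. Since $D$ is a constant, its length and all the heights and capacities are polynomial in $n$.

**Lemma 3.1.** *In a feasible schedule, every scheduled large job runs on one of its own slots. Every scheduled small job of height $g_d$ runs on $I(u)$ for some node $u$ of depth $d$, and at most $N_d$ such jobs run on the same $I(u)$.*

*Proof.* By (2), a large job cannot use a separator. Large job $j$ therefore runs within a single slot, say a slot of job $i$. Its height gives $jB\le iB+C_{d(i)}<(i+1)B$, so $j\le i$. Its length gives $j\ge i$. Hence $j=i$.

Again by (2), a small job of height $g_d$ cannot use a separator of a node of depth less than $d$. Deleting these separators leaves two kinds of pieces: slots, whose lengths are at most $n'<P_d$, and the intervals $I(u)$ of depth $d$, whose lengths are exactly $P_d$. The job must occupy one of the latter. Finally, $I(u)$ contains a step of capacity $C_d=N_dg_d+C_{d-1}<(N_d+1)g_d$. □

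**Lemma 3.2.** *The maximum size of a feasible schedule equals the maximum size of a clean selection.*

*Proof.* Small jobs of the same height are identical. By Lemma 3.1, we may rename them in a feasible schedule so that each runs on the interval of its owner. The schedule then defines a selection. On an occupied slot of job $j$, the remaining capacity is $C_{d(j)}$. By (2), this is less than the height of any small job whose owner is deeper than $d(j)$. So the selection is clean.

Conversely, take a clean selection. Run each small job on the interval of its owner, and each large job on its slot at the assigned site. The load on a separator of a node of depth $d$ is at most $C_d$. The load on an unoccupied slot is at most $C_{D-1}<B$. The load on an occupied slot of job $j$ is at most $jB+C_{d(j)}$, because all nodes deeper than $d(j)$ whose intervals contain it are blocked. No capacity is exceeded. □

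**Theorem 3.1.** *Let the capacity vary over time, and let every job have the entire time line as its window. For every fixed $0<\epsilon<1/4$, it is NP-hard to distinguish instances in which at least $(1-\epsilon)n$ of the $n$ jobs can be scheduled from instances in which at most $(\frac12+\epsilon)n$ can. This holds even if the length of the time line, the heights, and the capacities are polynomially bounded in $n$. In particular, approximation within any constant below 2 is NP-hard.*

*Proof.* Take $\gamma\le\epsilon/2$. Every clean selection is admissible, so the claim follows from Lemmas 2.3, 2.5, and 3.2. □
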